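# Exact comparisons of equilibrium payoffs across discount factors in repeated and Markov chain games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Repeated games; Markov chain games; Subgame-perfect equilibria; Public correlation; Discount factor

## Abstract

Equilibrium payoffs of a dynamic game are computed for one discount factor and one transition law at a time. We ask when they remain equilibrium payoffs after these parameters change, whatever the stage games are. We consider finite games with $n\ge2$ players, perfect monitoring and mixed strategies. For repeated games, all subgame-perfect payoffs obtained with public correlation at discount factor $\gamma$ can be obtained without it at $\gamma'$, in every $n$-player game, if and only if $1/(1-\gamma')\ge n/(1-\gamma)+1$. If correlation is absent on both sides, the inclusion holds for all repeated games, with any number of players, if and only if $\gamma$ is a positive integer power of $\gamma'$. For Markov chain games on a common state space, we give necessary and sufficient matrix conditions for the corresponding inclusions, up to a redrawing of the initial state, whenever at least one side has public correlation.

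## 1. Introduction

Burkov and Chaib-draa [1] proposed an algorithm, ASPEQ, for approximating subgame-perfect equilibrium (SPE) payoffs in discounted repeated games. They gave versions with and without public correlation, and extended both to Markov chain games, in which the stage game follows an uncontrolled Markov chain. Each run concerns one discount factor and one chain. In their experiments the computed sets grow with the discount factor under both versions. This raises the following question: *for which changes of discount factor, chain and correlation assumption is it guaranteed that no equilibrium payoff is lost?*

Parts of the answer are known for repeated games. With public correlation, the SPE payoff set increases with the discount factor (Abreu, Pearce and Stacchetti [2]). Without it, monotonicity can fail [3–5], although Ellison's interleaving device [6] allows one to pass from $\gamma$ to $\gamma^{1/k}$. Sorin [7] and Fudenberg and Maskin [8] showed how alternation over time can replace public lotteries. The folk theorem of [8] and the constructive bounds of Dasgupta and Ghosh [9] use a threshold discount factor that depends on the game and on the desired payoff.

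Orders in the spirit of Blackwell [10] have been studied for other purposes. Pęski and Toikka [11] compare Markov chains of private information in zero-sum games, and Kim and Obara [12] compare monitoring structures in stochastic games.

In this paper, we first determine exactly when one Markov chain environment preserves the payoffs of another if the second environment has public correlation. We then find the exact amount of patience needed to give up correlation. Finally, we show that for repeated games without correlation, Ellison's roots are the *only* changes of discount factor that are safe in every game. To our knowledge, these characterizations are new, apart from the one-state case of the first and the sufficiency half of the last.

## 2. Example and motivation

Consider the repeated game of Fig. 1, where $K$ is large. The players can agree to favor Player 1 or Player 2, but the favored player is tempted to quit.

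| | 1 | 2 | quit |
|---|---|---|---|
| **1** | $1/2,\ 0$ | $-K,\ -K$ | $-K,\ 0$ |
| **2** | $-K,\ -K$ | $0,\ 1/2$ | $-K,\ 1$ |
| **quit** | $1,\ -K$ | $0,\ -K$ | $0,\ 0$ |

*Fig. 1. A game in which public correlation matters.*

At $\gamma=1/2$, either agreement is just sustained by the threat of permanent quitting. Public correlation then yields the whole triangle with vertices $(0,0)$, $(1/2,0)$ and $(0,1/2)$.

Now remove correlation and use a discount factor $\gamma'$. If play starts by favoring a player, she must be promised an average payoff of about $1-\gamma'$ or more. If play starts with quitting, the two average payoffs sum to at most $\gamma'/2$. Part of the triangle is therefore lost when $2(1-\gamma')>\gamma'/2$, that is, when $\gamma'<4/5$.

Our main theorem shows that this example is the worst case. Every correlated payoff of every two-player repeated game at $1/2$ is an SPE payoff without correlation at every $\gamma'\ge4/5$.

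The number of players matters. If it is unrestricted, then even the uncorrelated SPE payoffs at $1/2$ are guaranteed to survive only at the discount factors $2^{-1/k}$. In some game, one of them is lost at $\gamma'=0.999$.

## 3. Definitions

*Environments and games:* Fix a finite set $S$ of states. An *environment* is a pair $E=(T,\gamma)$, where $T$ is a stochastic matrix on $S$ and $\gamma\in(0,1)$. We write
$$P=\gamma T,\qquad G=(I-P)^{-1}=\sum_{k\ge0}P^k .$$
A *game* consists of $n$ players, finite action sets $A_i$, and payoffs $r:S\times A\to\mathbb R^n$, where $A=\prod_iA_i$. States and realized actions are public, and mixed actions are not observed. Repeated games are the case $|S|=1$. Under *public correlation*, the players also observe a fresh uniform random variable before acting in each period.

*Equilibrium payoffs:* Let $V(s)$ be the set of expected *total* payoffs $\sum_k\gamma^kr(s_k,a_k)$ of SPE starting at $s$ without public correlation. Let $\bar V(s)$ be the corresponding set with it. The sets of *average* payoffs are $U=(1-\gamma)V$ and $\bar U=(1-\gamma)\bar V$. Primes refer to the same game in a second environment $E'=(T',\gamma')$. A history is *reached* by a strategy profile if it has positive probability. Unit vectors are denoted by $e_i$, and the all-ones vector by $\mathbf 1$.

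*Comparing environments:* For a nonnegative matrix $C$ and a family of sets $X=(X(s))_{s\in S}$, let $(CX)(s)=\sum_tC(s,t)X(t)$, a Minkowski sum. If the sets are convex, then $(C+C')X=CX+C'X$ and $C(C'X)=(CC')X$. For a distribution $\mu$ on $S$, let $\mu X=\sum_s\mu(s)X(s)$.

We write $\bar U\preceq_nU'$ if there is a stochastic matrix $Q$, independent of the game, such that
$$(Q\bar U)(s)\subseteq U'(s)\quad\text{for every state $s$ and every $n$-player game.}$$
The relations $\bar U\preceq_n\bar U'$ and $U\preceq_n\bar U'$ are defined in the same way. For repeated games these are plain inclusions. With several states, $Q$ redraws the initial state, which is needed because the two environments give different weights to the states.

In fact $Q$ is determined. Put
$$M=G'(I-P),\qquad c=\frac{1-\gamma}{1-\gamma'} .$$
Games in which every player has one action give $(1-\gamma)QG=(1-\gamma')G'$, so $Q=M/c$. In total payoffs, the inclusion above therefore reads $M\bar V\subseteq V'$. We will use the identities
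$$M\mathbf 1=c\mathbf 1,\qquad MG=G',\qquad P'M=P+M-I,\qquad M-I=G'(P'-P).\tag{1}$$
Inequalities between matrices are entrywise.

## 4. Self-generation and deferred promises

### 4.1. Self-generation

For a family $X$ of nonempty sets, let $B(X)(s)$ be the set of all Nash equilibrium payoffs of all augmented games
$$a\mapsto r(s,a)+\sum_tP(s,t)\,w(a,t),\qquad w(a,t)\in X(t).$$
We use the following standard facts [2,13].

* **(S1)** If $X$ is bounded and $X\subseteq B(X)$, then $X\subseteq V$. If $X$ is bounded and $X\subseteq\operatorname{co}B(X)$, then $X\subseteq\bar V$.
* **(S2)** Each $\bar V(s)$ is nonempty, compact and convex, and $\bar V=\operatorname{co}B(\bar V)$. In particular, the extreme points of $\bar V(s)$ belong to $B(\bar V)(s)$.

### 4.2. Deferring part of a promise

A promise in $M\bar V$ can be split into one unit that is acted on now and a remainder that is deferred. The next lemma is a matrix form of the monotonicity argument of [2].

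**Lemma 1.** *Suppose $M\ge I$, and let $X=M\bar V$. Then*
$$B(\bar V)+(M-I)\bar V\subseteq B'(X).$$
*Consequently $M\bar V\subseteq\bar V'$.*

**Proof.** Let $u\in B(\bar V)(s)$ be generated by continuations $w$, and let $y\in((M-I)\bar V)(s)$. By convexity and (1), for every $a$,
$$\sum_tP(s,t)w(a,t)+y\in((P+M-I)\bar V)(s)=(P'X)(s).$$
The left side therefore equals $\sum_tP'(s,t)w'(a,t)$ for some $w'(a,t)\in X(t)$. The augmented game defined by $w'$ in $E'$ is the old augmented game plus the constant $y$. Hence $u+y\in B'(X)(s)$.

By (S2), $X=\operatorname{co}B(\bar V)+(M-I)\bar V\subseteq\operatorname{co}B'(X)$, and (S1) applies. □

## 5. Comparing environments

### 5.1. The main theorem

**Theorem 1 (The main theorem).** *Let $n\ge2$.*

*(i) Each of the relations $\bar U\preceq_n\bar U'$ and $U\preceq_n\bar U'$ holds if and only if $M\ge I$.*

*(ii) The relation $\bar U\preceq_nU'$ holds if and only if $M\ge I$ and, for every state $s$,*
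$$M(s,s)\ge n\qquad\text{and}\qquad G'(s,s)\ge n\,G(s,s)+1.\tag{2}$$
*For repeated games, this is equivalent to $\dfrac1{1-\gamma'}\ge\dfrac n{1-\gamma}+1$.*

*(iii) The inclusion $U\subseteq U'$ holds in every finite repeated game, with any number of players, if and only if $\gamma=(\gamma')^k$ for some integer $k\ge1$.*

The proof uses Lemma 1 and seven further lemmas. Several of our test games have telescoping payoffs of the form $f-Pf$, as in potential-based reward shaping [14]. Using extra players to enforce constraints is familiar from one-shot games [15].

### 5.2. Keeping public correlation

**Lemma 2.** *Let $\mu$ and $\mu'$ be distributions on $S$, where $\mu'$ has full support. If $\mu U\subseteq\mu'\bar U'$ in every two-player game with two actions per player, then $M\ge I$.*

**Proof.** Fix a state $t$ and let $f$ be its indicator. At state $s$, use the following payoffs.

| | C | D |
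|---|---|---|
| **C** | $f(s)-(Pf)(s),\ 1$ | $0,\ 0$ |
| **D** | $f(s),\ 0$ | $0,\ 0$ |

The profile $(D,D)$ is a stage equilibrium. In $E$, playing $(C,C)$ with reversion to $(D,D)$ is an SPE. Indeed, Player 1's total payoff from $s$ is $f(s)$, which equals her deviation payoff, and Player 2 receives her maximal average payoff 1.

By hypothesis, from every state $s$ there is then an SPE of $E'$, possibly correlated, that gives Player 2 average payoff 1. It plays $(C,C)$ forever almost surely, so Player 1's total payoff is $(G'(I-P)f)(s)=M(s,t)$. By always playing $D$ she obtains at least $f(s)$. Hence $M(s,t)\ge I(s,t)$. □

### 5.3. Removing public correlation

The next proof selects a heavy term in a Carathéodory decomposition, as is done for feasible payoffs in [7,8]. Here the terms are equilibrium payoffs. A stage equilibrium is treated separately, which gives the sharp constant.

**Lemma 3.** *If $M\ge I$ and (2) holds at every state, then $M\bar V\subseteq V'$ in every $n$-player game.*

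**Proof.** Let $\rho(t)$ be a stage equilibrium payoff at state $t$. Subtracting $\rho(t)$ from all payoffs at $t$ translates both $M\bar V$ and $V'$ by $-G'\rho$. We may thus assume $\rho=0$, so that $0\in\bar V(t)$ for all $t$.

Put $X=M\bar V$. By (S1), it suffices to prove $X(s)\subseteq B'(X)(s)$ for each $s$. Write
$$Z=\bar V(s),\qquad m=M(s,s),\qquad Y=\sum_{t\ne s}M(s,t)\bar V(t).$$
Then $X(s)=mZ+Y$, both $Z$ and $Y$ are convex, and both contain 0.

We first show that $nZ\subseteq B'(X)(s)$. Let $\eta(t)=G(t,s)/G(s,s)$, the expected discount factor at the first visit to $s$ from $t$. Playing stage equilibria until that visit shows that $\eta(t)Z\subseteq\bar V(t)$. By (1) and (2),
$$(P'M\eta)(s)=\frac{(P'G')(s,s)}{G(s,s)}=\frac{G'(s,s)-1}{G(s,s)}\ge n .$$
Hence $nZ\subseteq(P'X)(s)$. Every point of $(P'X)(s)$ belongs to $B'(X)(s)$: play the stage equilibrium, with continuations that do not depend on the actions.

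Now let $v\in X(s)$. A boundary point of $Z$ in $\mathbb R^n$ lies in a supporting hyperplane, so it is a convex combination of $n$ extreme points $\xi_1,\dots,\xi_n$ of $Z$, with repetitions allowed. The convex set $(v-Y)/m$ meets $Z$. There are two cases.

(a) It meets the boundary of $Z$. Then $v=\sum_j\beta_j\xi_j+y$ with $\beta_j\ge0$, $\sum_j\beta_j=m$ and $y\in Y$.

(b) It does not meet the boundary. By connectedness it is contained in $Z$, so $v/m\in Z$. This point lies on a segment from 0 to a boundary point. Hence $v=\sum_j\beta_j\xi_j$ with $\beta_j\ge0$ and $\sum_j\beta_j\le m$.

Suppose that some $\beta_j\ge1$. In either case,
$$v\in\xi_j+(m-1)Z+Y=\xi_j+((M-I)\bar V)(s),$$
and (S2) and Lemma 1 give $v\in B'(X)(s)$. Otherwise $\sum_j\beta_j<n\le m$. We are then in case (b), and $v\in nZ\subseteq B'(X)(s)$. □

**Lemma 4.** *Suppose $M\ge I$ and $G'(s_0,s_0)<nG(s_0,s_0)+1$. Then $(M\bar V)(s_0)\not\subseteq V'(s_0)$ in some $n$-player game.*

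**Proof.** Write $g=G(s_0,s_0)$ and $g'=G'(s_0,s_0)$. Choose $\beta<1$ with $(g'-1)/g<n\beta\le g'/g$. Then choose $K\ge1$ with $1-(1+g'/g)/K>\beta$.

All payoffs are zero outside $s_0$. At $s_0$, each player names one of the players or quits.

* If everybody names $i$, the payoff vector is $e_i/g$.
* Otherwise, every player who does not quit gets $-K$. A quitter gets 1 if all the others name her, and 0 if not.

Universal quitting is a stage equilibrium with payoff 0. In $E$, always naming $i$ at $s_0$, with reversion to quitting after a deviation there, is an SPE. Its total payoff from $t$ is $(G(t,s_0)/g)e_i$, and player $i$ is just indifferent to quitting at $s_0$. Since $MG=G'$, the set $(M\bar V)(s_0)$ contains $(g'/g)\operatorname{co}\{0,e_1,\dots,e_n\}$, and hence contains $\beta\mathbf 1$.

Suppose $\beta\mathbf 1\in V'(s_0)$. The stage payoffs at $s_0$ sum to $1/g$ under unanimous naming, and to at most 0 otherwise. Quitting guarantees 0. Thus every continuation payoff of every player lies in $[0,g'/g]$.

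If unanimous naming has probability zero in the first period, the total payoffs sum to at most $(g'-1)/g<n\beta$, a contradiction. So everybody names some $i$ with positive probability. Let $q$ be the probability that all players other than $i$ name $i$. Naming $i$ is a best reply for player $i$, so $0\le1-K(1-q)+g'/g$. By quitting she obtains at least $q\ge1-(1+g'/g)/K>\beta$, again a contradiction. □

**Lemma 5.** *Suppose $M\ge I$ and $m=M(s_0,s_0)<n$. Then $(M\bar V)(s_0)\not\subseteq V'(s_0)$ in some $n$-player game.*

**Proof.** Put $C=1/(1-\gamma')$. Choose $\varepsilon\in(0,1/2)$ with $1-2\varepsilon C>m/n$, and choose $K>2C/\varepsilon$. Let $f$ be the indicator of $s_0$. Player indices are taken modulo $n$.

*The game.* Each player either quits, or names a mode in $\{1,\dots,n\}$ together with one of the options *keep*, *pass*, *bet*$^+$ and *bet*$^-$. A profile is *regular of mode $i$* if everybody names $i$, player $i$ keeps or passes, and all others keep. At state $s$, such a profile pays
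$$f(s)e_i-P(s,s_0)e_i\ \text{ if $i$ keeps},\qquad f(s)e_i-P(s,s_0)e_{i+1}\ \text{ if $i$ passes}.$$
Suppose a profile differs from a regular one of mode $i$ only in that player $i+1$ chooses *bet*$^\pm$. Then she receives $\pm K(\mathbb 1[i\text{ passes}]-\varepsilon)$, and everyone else receives $-2K$. Every other profile pays $-1$ to all. In particular, universal quitting is a stage equilibrium, and quitting guarantees $-1$ per period.

*An equilibrium of $E$.* In mode $i$, the players play a regular profile in which $i$ passes with probability $\varepsilon$. The next mode is $i$ if she keeps and $i+1$ if she passes. Any other play leads to permanent quitting.

The total payoff in mode $i$ at state $s$ is $f(s)e_i$, whichever of her two options $i$ uses. Every other deviation has expected stage payoff at most 0 and a negative continuation. So this is an SPE for every initial mode. It follows that $\mathbf 1/n\in\bar V(s_0)$ and $0\in\bar V(t)$ for $t\ne s_0$. Hence $v=(m/n)\mathbf 1\in(M\bar V)(s_0)$.

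*The payoff $v$ is not in $V'(s_0)$.* Suppose that an SPE of $E'$ attains it. Stage payoffs sum to $((I-P)f)(s)>-1$ at regular profiles, and to at most $-2$ at all others. The coordinates of $v$ sum to $m=(G'(I-P)f)(s_0)$. So only regular profiles are played at reached histories. Since mixed actions are independent, each reached history has a single mode $i$, and only player $i$ can randomize. Let $p$ be her probability of passing.

Continuation payoffs are at most $C$ at reached histories, and at least $-C$ at all histories. The bets therefore force $K|p-\varepsilon|\le2C$, so $0<p<2\varepsilon$.

Every player thus has an action in her support with expected stage payoff at least $-2\varepsilon$; for player $i$ this action is passing. Let $b$ be the infimum of all players' continuation payoffs over reached histories. Indifference on the support gives $b\ge-2\varepsilon+\gamma'b$, so $b\ge-2\varepsilon C$.

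In the first period, passing gives the player $i$ of the initial mode a stage payoff of 1. Hence $v_i\ge1-2\varepsilon C>m/n$, a contradiction. □

### 5.4. Repeated games without public correlation

In this subsection $|S|=1$, $x=\gamma'$ and $\kappa=\log\gamma/\log x$, so that $\gamma=x^\kappa$.

**Lemma 6 (Interleaving, cf. [6]).** *If $\kappa$ is an integer, then $U\subseteq U'$.*

**Proof.** Divide the periods into their $\kappa$ residue classes. In each class, play a given SPE for $\gamma$, using only the history of that class. A one-period deviation affects only its own class, whose successive periods are discounted by $x^\kappa=\gamma$. The profile is therefore an SPE for $x$, and it has the same average payoff. □

For the converse, we build an equilibrium that creates a new obligation in every period. At discount factor $x$, obligations will accumulate until there are too few periods to meet them all. The difficulty is that the outcomes of mixed actions could be used as lotteries that merge obligations. We prevent this with the indifference condition of a single player.

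Fix an integer $L>2\kappa$ and put $d=2L$. Call $y\in\mathbb R^d_{\ge0}$ *schedulable* if there are pairwise disjoint sets $J_{p,\ell}\subseteq\{0,1,2,\dots\}$, for $1\le p\le d$ and $\ell\ge L$, such that
$$\sum_{j\in J_{p,\ell}}x^j=y_p\gamma^\ell .$$

**Lemma 7.** *(a) A schedulable vector has at most $\kappa$ nonzero coordinates.*

*(b) Let $F\subset\mathbb R^d$ be a finite set with no schedulable element. There is $\lambda\in[0,1]^d$ such that $\lambda\cdot y\ne\lambda\cdot y^*$ for all schedulable $y$ and all $y^*\in F$.*

**Proof.** (a) If $y_p>0$, then $x^{\min J_{p,\ell}}\ge(1-x)y_px^{\kappa\ell}$. So $\min J_{p,\ell}\le\kappa\ell+C$, where $C$ depends only on $x$ and $y$. If $y$ has $k$ nonzero coordinates, the levels $L\le\ell\le R$ supply $k(R-L+1)$ distinct integers in $[0,\kappa R+C]$. Letting $R\to\infty$ gives $k\le\kappa$.

(b) We use a generic projection argument of the kind found in [16]. Let $k_0=\lceil3\kappa\rceil$, let $R\ge L$ be an integer, and let $y$ be schedulable. For each $p$, one of the $R$ disjoint sets $J_{p,\ell}$ with $R\le\ell<2R$ has at most $k_0$ elements below $k_0R$. For this $\ell$,
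$$\Big|y_p-\gamma^{-\ell}\sum_{j\in J_{p,\ell},\ j<k_0R}x^j\Big|\le\frac{\gamma^{-2R}x^{k_0R}}{1-x}\le\frac{\gamma^R}{1-x}.$$
The approximating term has at most $R(k_0R+1)^{k_0}$ possible values. Hence the schedulable vectors are covered by a number of balls that is polynomial in $R$, each of radius $O(\gamma^R)$.

Fix $y^*\in F$ and $\delta>0$. Suppose $\lambda\in[0,1]^d$ is orthogonal to $y-y^*$ for a schedulable $y$ with $|y-y^*|\ge\delta$. Let $z$ be the center of a ball containing $y$. For large $R$, we have $|z-y^*|\ge\delta/2$ and $|\lambda\cdot(z-y^*)|=O(\gamma^R)$. For each $z$, these conditions confine $\lambda$ to a slab of volume $O(\gamma^R/\delta)$.

Summing over the balls and letting $R\to\infty$ shows that such $\lambda$ form a null set. Taking the union over $y^*\in F$ and $\delta=1,1/2,1/3,\dots$ proves the claim. □

**Lemma 8.** *If $\kappa$ is not an integer, then $U\not\subseteq U'$ in some finite repeated game.*

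**Proof.** *Step 1: choice of weights.* A *node* is a pair $(p,\ell)$ consisting of a *track* $p\in\{1,\dots,d\}$ and a *level* $\ell\ge0$. Nodes of level 0 are *roots*. For a finitely supported vector $z$ indexed by nodes, define $\Phi(z)\in\mathbb R^d$ by
$$\Phi(z)_p=\sum_\ell\gamma^{-\ell}z_{(p,\ell)} .$$
Consider the vectors
$$y^*=x^{-L}\,\Phi\Big(c\,e_{(1,0)}-\sum_{j=0}^{L-1}x^j\big(e_{\nu_j}-\gamma e_{(q_j,0)}\big)\Big),\tag{3}$$
where the $\nu_j$ are nodes of level below $L$ and the $q_j$ are tracks. Let $F$ be the finite set of those vectors (3) that have more than $\kappa$ nonzero coordinates. By Lemma 7(a), none is schedulable. Fix $\lambda$ as in Lemma 7(b), and put $\phi(p,\ell)=\lambda_p\gamma^{-\ell}$. Thus $\phi\cdot z=\lambda\cdot\Phi(z)$.

*Step 2: the games.* For an integer $D>L$, keep the nodes of level at most $D$. An *outcome* is either the symbol $+$ or a track $q$. The successor of $\nu=(p,\ell)$ is
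$$\sigma(\nu,+)=(p,\min\{\ell+1,D\}),\qquad\sigma(\nu,q)=(q,0).$$
Let $\alpha^*$ give probability $1-1/D$ to $+$ and probability $1/(dD)$ to each track. The game $\Gamma_D$ has the following players.

* Two *selectors* each name a node.
* A *mixer* chooses an outcome $o$.
* A *bettor* abstains or bets on an outcome.
* For each node $\zeta$, an *auditor* $\zeta$ stays or quits.

A profile is *regular* if the selectors name the same node $\nu$, the bettor abstains and all auditors stay. At such a profile the selectors get 1 and the bettor gets 0. The auditors get the vector $e_\nu-\gamma e_{\sigma(\nu,o)}$, and the mixer gets $\phi\cdot(e_\nu-\gamma e_{\sigma(\nu,o)})$.

At other profiles all payoffs are 0, except that a bet on $o'$ pays the bettor $\mathbb 1[o=o']-\alpha^*(o')$. There is a stage equilibrium with payoff 0, in which the auditors quit, the bettor abstains and the mixer plays $\alpha^*$.

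At discount factor $\gamma$, consider the following automaton, started at $(1,0)$. At node $\nu$, the players play a regular profile naming $\nu$, the mixer uses $\alpha^*$, and the next node is $\sigma(\nu,o)$. Any other play triggers the stage equilibrium forever.

At node $\nu$, the auditors' total payoff vector is $e_\nu$. The mixer's total payoff is $\phi(\nu)$ whichever outcome she chooses. Any other player obtains an expected total of 0 by deviating, and at least 0 by conforming. So the automaton is an SPE. Let $u_D$ be its average payoff.

Suppose, for a contradiction, that for every $D>L$ some SPE of $\Gamma_D$ at discount factor $x$ has average payoff $u_D$.

*Step 3: the form of these equilibria.* The selectors have average payoff 1, so only regular profiles are played at reached histories. At each reached history $h$, the selectors therefore name one node $\nu(h)$ with certainty. The bettor's continuation payoff is 0. Since no bet is profitable, the mixer plays $\alpha^*$.

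Let $z(h)$ be the vector of the auditors' total continuation payoffs. It is nonnegative, because auditors can always quit. Its coordinates sum to $(1-\gamma)/(1-x)=c$, and initially it equals $c\,e_{(1,0)}$. The mixer's continuation payoff is $\phi\cdot z(h)$. Writing $\nu=\nu(h)$, and $ho$ for the history after outcome $o$, we have
$$z(h)=\sum_o\alpha^*(o)\big[e_\nu-\gamma e_{\sigma(\nu,o)}+x\,z(ho)\big].\tag{4}$$
Since the mixer is indifferent,
$$\phi\cdot z(h)=\phi\cdot\big[e_\nu-\gamma e_{\sigma(\nu,o)}+x\,z(ho)\big]\quad\text{for every }o.\tag{5}$$

By (4), $z_\nu(h)\ge1-\gamma>0$. Moreover, suppose $z_\zeta(h)=0$, where $\zeta$ is neither a root nor $\sigma(\nu,+)$. Then (4) and nonnegativity give $z_\zeta(ho)=0$ for all $o$. So a node other than a root has coordinate zero, and cannot be named, until the node before it on its track has been named. Two facts follow:

* the first node named on any track is its root;
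* after $j$ periods, $z$ is supported on levels at most $j$.

*Step 4: one particular play.* We choose outcomes one at a time. Let $\nu_j$ be the node named in period $j$, and let $z_j$ be the vector $z$ at the start of that period. Note that $\nu_0=(1,0)$.

For $j<L$, choose as outcome a track $q_j$ that differs from $q_0,\dots,q_{j-1}$ and from the tracks of $\nu_0,\dots,\nu_j$. This is possible because $2j+1<d$. For $j\ge L$, choose $+$. All these histories are reached.

Iterating (5) over the first $L$ periods gives
$$\lambda\cdot\Phi(z_L)=\lambda\cdot y^*,\tag{6}$$
where $y^*$ is given by (3).

At most $L/2$ tracks are named more than once in those periods. So at least $L/2$ of the $L$ distinct tracks $q_j$ are named at most once, and if so at the root. The corresponding coordinate of $x^Ly^*$ is $\gamma x^j$, or $\gamma x^j-x^i$ for some integer $i$. It is nonzero because $\kappa$ is not an integer. Since $L/2>\kappa$, we conclude that $y^*\in F$.

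*Step 5: passage to the limit.* For fixed $j$, the node $\nu_j$ lies in a finite set and $z_j$ lies in a compact simplex, both independent of $D$. By a diagonal argument, there is a sequence $D\to\infty$ along which every $\nu_j$ and $y^*$ are eventually constant and every $z_j$ converges. We keep the same names for the limits. Equation (6) persists.

Since $\alpha^*(+)\to1$ and all terms in (4) are bounded, for $j\ge L$ we obtain
$$z_j=e_{\nu_j}-\gamma e_{\nu_j^+}+x\,z_{j+1},\qquad\text{where }(p,\ell)^+=(p,\ell+1).$$
Put $J_{p,\ell}=\{j\ge0:\nu_{L+j}=(p,\ell)\}$ and $m_{p,\ell}=\sum_{j\in J_{p,\ell}}x^j$, with $m_{p,-1}=0$. Iterating the recursion gives
$$(z_L)_{(p,\ell)}=m_{p,\ell}-\gamma m_{p,\ell-1}.$$
Multiply by $\gamma^{-\ell}$ and sum over levels. As $z_L$ is supported on levels at most $L$, we find $m_{p,\ell}=\Phi(z_L)_p\,\gamma^\ell$ for all $\ell\ge L$.

The sets $J_{p,\ell}$ are pairwise disjoint, so $\Phi(z_L)$ is schedulable. Equation (6) now contradicts the choice of $\lambda$. Hence $u_D\in U\setminus U'$ for some $D$. □

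**Proof of Theorem 1.** If $M\ge I$, then $M/c$ is stochastic, and Lemma 1 gives both relations in (i). Conversely, each of the relations in (i) and (ii) implies $U\preceq_n\bar U'$. After adding players with a single action, this gives the hypothesis of Lemma 2 with $\mu'$ uniform and $\mu=\mu'Q$. So $M\ge I$.

Point (ii) now follows from Lemmas 3–5. With one state, $G=1/(1-\gamma)$ and $M=G'/G$, so $G'\ge nG+1$ implies the other conditions. Point (iii) follows from Lemmas 6 and 8. □

## 6. Extensions

### 6.1. Stochastic games

In [1], Markov chain games are an intermediate class between repeated and stochastic games. Our comparison characterizes this class.

**Proposition 1.** *Fix $n\ge2$, finite action sets, transitions $T(s,a,t)$, and $\gamma<\gamma'$. There is a stochastic matrix $Q$ such that $Q\bar U\subseteq\bar U'$ for all payoff functions if and only if $T$ does not depend on $a$.*

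**Proof.** For any stochastic matrix $T_0$,
$$(I-\gamma'T_0)^{-1}(I-\gamma T_0)=\frac\gamma{\gamma'}I+\Big(1-\frac\gamma{\gamma'}\Big)(I-\gamma'T_0)^{-1}\ge I.\tag{7}$$
Lemma 1 therefore proves sufficiency.

Conversely, take $\tau:S\to A$ and $f:S\to\mathbb R$. Pay Player 1 the amount $f(s)-\gamma\sum_tT(s,a,t)f(t)$, pay Player 2 the amount $\mathbb 1[a=\tau(s)]$, and pay the others 0. At $\gamma$, Player 1's expected total from $s$ is $f(s)$ under every strategy profile. So always following $\tau$ is an SPE, and it gives Player 2 average payoff 1.

At $\gamma'$, Player 2 can have average payoff 1 only if $\tau$ is followed. Comparing Player 1's payoffs for all $f$ shows that $cQ$ equals the matrix (7) with $T_0(s,t)=T(s,\tau(s),t)$. This determines $T_0$ from $Q$, so $T_0$ does not depend on $\tau$. □

### 6.2. Pure strategies

Mixed actions are essential in Lemma 8, because Theorem 1(iii) is false for pure strategies.

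**Proposition 2.** *Let $\beta\in(0,1)$ solve $\beta^2+\beta^3=1$. In every repeated game without public correlation, each average payoff of a pure SPE at $\gamma=\beta^5$ is also one at $x=\beta^2$.*

**Proof.** The equation for $\beta$ gives
$$x^5=\gamma^2,\qquad1+x+x^3=c,\qquad x^2+x^4=c\gamma,\qquad\gamma(1+x)\ge x^2 .$$
Take a pure SPE with path $a^0,a^1,\dots$ and total continuation payoffs $u^0,u^1,\dots$. At discount factor $x$, play $a^0,a^0,a^1,a^0,a^1$, then the same pattern with $a^2,a^3$, and so on.

The total continuation payoff in period $j$ is $\sum_kz_k(j)u^k$. Here $z(0)=ce_0$, and $xz(j+1)=z(j)-e_k+\gamma e_{k+1}$ when $a^k$ is played. The coordinates of $z(j)$ sum to $c$. The displayed relations give $z(j)\ge0$, $z_k(j)\ge1$ whenever $a^k$ is played, and $z(5)=ce_2$, so the pattern repeats.

Let $\underline u_i$ be player $i$'s lowest pure SPE total at $\gamma$, which is attained by compactness. Punish a deviation by $i$ by restarting the construction from that equilibrium, which gives her $c\underline u_i$. For $a_i\ne a_i^k$, conforming gives her at least
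$$u_i^k+(c-1)\underline u_i\ge r_i(a_i,a^k_{-i})+(\gamma+c-1)\underline u_i=r_i(a_i,a_{-i}^k)+xc\,\underline u_i .$$
No deviation is profitable, and the average payoff is $(1-x)cu^0=(1-\gamma)u^0$. □

## 7. Comparison with earlier results

Table 1 places Theorem 1 beside the closest results known to us.

*Table 1. Preservation of SPE payoffs under a change of environment.*

| Correlation before / after | Earlier results, repeated games | This paper |
|---|---|---|
| Either / yes | $\gamma'\ge\gamma$ suffices [2] | Exact condition for Markov chain games |
| Yes / no | Folk theorems with thresholds depending on the game and payoff [8,9] | Exact condition for the whole SPE set, uniform over $n$-player Markov chain games |
| No / no | Roots suffice [6]; examples of non-monotonicity [3–5] | Over all repeated games, only roots suffice |

Our comparisons preserve payoffs and allow strategies to change. They therefore differ from Blackwell equilibrium [17], where one strategy profile must be an equilibrium for all high discount factors.

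## 8. Applications

### 8.1. Dispensing with correlation

Consider an $n$-player repeated game, with discount factors shown as subscripts. For $\gamma'>n/(n+1)$, define $\gamma$ by equality in Theorem 1(ii). Then
$$\bar U_\gamma\subseteq U_{\gamma'}\subseteq\bar U_{\gamma'},\qquad1-\gamma\le(n+1)(1-\gamma').$$
Thus two convex sets bracket the possibly nonconvex set $U_{\gamma'}$. Any power-law rate of convergence of $\bar U_\gamma$ as $\gamma\to1$ also holds for $U_\gamma$, with a different constant.

Furthermore, every payoff in some $\bar U_\gamma$ belongs to $U_{\gamma'}$ for all sufficiently large $\gamma'$. This includes boundary payoffs and needs no dimension condition.

### 8.2. Persistence cannot replace patience

If $\gamma=\gamma'$, the rows of $M$ sum to 1. Then $M\ge I$ forces $M=I$, and so $T=T'$.

Consider two distinct chains with a common stationary distribution of full support, both started from that distribution. By Lemma 2, at equal discount factors each chain supports, in some two-player game with two actions per player, a payoff that the other cannot support even with correlation.

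### 8.3. Bounding a Markov chain game by one with independent states

The method of [1] maintains one payoff set per state. With independent states and public correlation, the recursion needs only their weighted sum.

Let $T$ be irreducible with stationary distribution $\pi$, and let $\Pi$ be the matrix whose rows all equal $\pi$. Write $Z_\delta$ for the set $\pi\bar U$ in the environment $(\Pi,\delta)$.

**Corollary 1.** *In every game played in $(T,\gamma)$, we have $Z_{\delta_-}\subseteq\pi\bar U\subseteq Z_{\delta_+}$, where*
$$\delta_-=(1-\gamma)\min_{s,t}\frac{(PG)(s,t)}{\pi(t)},\qquad\frac{\delta_+}{1-\delta_+}=\frac\gamma{1-\gamma}\max_{s,t}\frac{T(s,t)}{\pi(t)} .$$
*Neither constant can be improved uniformly over two-player games.*

**Proof.** By (1), passing from $(\Pi,\delta)$ to $(T,\gamma)$ gives $M-I=PG-\frac\delta{1-\gamma}\Pi$. Passing in the other direction gives $M-I=\frac{\delta(1-\gamma)}{1-\delta}\Pi-\gamma T$. These matrices are nonnegative exactly when $\delta\le\delta_-$ and $\delta\ge\delta_+$, respectively. In both directions $\pi Q=\pi$. Lemma 1 gives the inclusions, and Lemma 2 gives their optimality. □

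## 9. Conclusion and future work

We asked when a change of environment preserves SPE payoffs in every game. With public correlation, the answer for Markov chain games is the single inequality $M\ge I$. In repeated games, giving up correlation costs exactly a change of the expected horizon from $H=1/(1-\gamma)$ to $nH+1$. Without correlation on either side, only integer roots of the discount factor are safe in all repeated games.

Two cases remain open. First, the games in Lemma 8 have a number of players that depends on $\gamma$ and $\gamma'$, and Theorem 1(ii) shows that some such dependence is unavoidable. For a fixed number of players and no correlation on either side, Lemmas 3 and 6 give sufficient conditions, but we do not know the exact set of safe pairs. Second, we have not extended Theorem 1(iii) to several states, where the chain itself supplies some public randomness.
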